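# A sharp mixing condition for the Nelson–Aalen and Kaplan–Meier estimators for dependent stationary data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study right censored data whose lifetimes and censoring times are two mutually independent, stationary, β-mixing sequences with continuous marginals, on a compact interval ending before the upper endpoint of the observations. If the *product* of the two mixing rates is summable, the Nelson–Aalen and Kaplan–Meier estimators differ from their complete-data versions by asymptotically Gaussian processes of order $n^{-1/2}$. Neither rate need be summable. The condition is exact: for any two rates with a non-summable product, we construct lifetimes and censoring times that each satisfy Donsker's theorem, while the estimators fail to be root-$n$ consistent at every time affected by censoring. We also determine the worst-case order of the Kaplan–Meier difference below the threshold.

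## 1. Introduction

The limit theory of the Nelson–Aalen and Kaplan–Meier estimators is classical for independent data, cf. Breslow and Crowley [5] and Gill [12]. Mixing data were treated by Ying and Wei [19], Cai [6] and Huang et al. [14], among others. Anevski [1] derives functional limit theorems for both estimators from a limit theorem for the empirical process of the observed data. His root-$n$ result assumes $\phi$-mixing with $\sum\phi(k)^{1/2}<\infty$, and in Note 1 he remarks that different assumptions on the lifetimes and on the censoring times can be combined. We determine how far such combinations can be taken.

Let $\beta_T$ and $\beta_C$ be the β-mixing coefficients of the two sequences. Together with the empirical central limit theorem of Doukhan et al. [10], the approach of [1] gives root-$n$ limits when $\sum(\beta_T(k)+\beta_C(k))<\infty$. It also applies when both strong mixing coefficients are $O(k^{-1-\epsilon})$, cf. Rio [16]. For non-summable coefficients there are the bounds of Yu [20] and of Deb and Mukherjee [8], which are slower than root-$n$. In all of these results the more dependent sequence decides the outcome.

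We show that, for two mutually independent β-mixing sequences with continuous marginals, the effect of censoring away from the right tail is instead governed by the condition
$$\sum_k\beta_T(k)\beta_C(k)<\infty .$$
For polynomial rates the exponents thus only have to add up to more than one. Under this condition the Kaplan–Meier estimator is the empirical survival function of the unobserved lifetimes plus an asymptotically independent Gaussian term of order $n^{-1/2}$. This holds however slowly the empirical survival function converges. For any rates violating the condition we give a counterexample. In it, each sequence oscillates in a way that cancels in its own empirical process, and censoring brings the two oscillations into resonance.

A product of dependence measures appears already in Bartlett's [2] formula for the variance of the sample correlation of two independent series. The closest limit theorem that we know is due to Betken and Dehling [4]. They study, in an $L^2$ space, the joint empirical characteristic function of two independent subordinated Gaussian series minus the product of its marginals. They find a root-$n$ limit when both memory exponents exceed $1/2$, and a non-central limit for Gaussian series whose exponents add up to less than one. We use the same centring, but need the supremum norm over a class of sets, and reach the exact threshold.

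Section 2 contains the limit theorem (Theorem 1). Section 3 contains the counterexample (Theorem 2) and the exact rates, with a lower bound for arbitrary estimators (Theorem 3). Section 4 discusses the scope of the results, and the proofs are in Appendix A.

## 2. Functional central limit theorems for the estimators; the product condition

Let the lifetimes $T=(T_i)_{i\in\mathbf Z}$ and the censoring times $C=(C_i)_{i\in\mathbf Z}$ be mutually independent, strictly stationary and nonnegative. Their marginal distribution functions $F$ and $G$ are continuous and fixed throughout. Put
$$S=1-F,\qquad \Lambda=-\log S,\qquad H=1-(1-F)(1-G),$$
and fix $\tau$ with $H(\tau)<1$. We observe $T_i\wedge C_i$ and $1_{\{T_i\le C_i\}}$ for $i=1,\dots,n$. With
$$H_n(t)=\frac1n\sum_{i=1}^n1_{\{T_i\wedge C_i\le t\}},\qquad H_n^1(t)=\frac1n\sum_{i=1}^n1_{\{T_i\le t,\,T_i\le C_i\}},$$
the Nelson–Aalen and Kaplan–Meier estimators are
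$$\Lambda_n(t)=\int_0^t\frac{dH_n^1(u)}{1-H_n(u-)},\qquad S_n(t)=\prod_{u\le t}(1-d\Lambda_n(u)).$$

Let $F_n$, $G_n$ and $P_n$ be the empirical distributions of the $T_i$, the $C_i$ and the pairs $(T_i,C_i)$. The *complete-data estimators* are
$$\Lambda_n^\circ(t)=\int_0^t\frac{dF_n(u)}{1-F_n(u-)},\qquad S_n^\circ=1-F_n .$$

The coefficient $\beta_T(k)$ is the total variation distance (supremum over events) between the joint law of $(T_i)_{i\le0}$ and $(T_i)_{i\ge k}$ and the product of their laws. It is at most the $\phi$-mixing coefficient. A *rate* is a nonincreasing sequence $a=(a_k)_{k\ge0}$ with $a_0=1$ and $a_k\to0$. For rates $a,b$, let $\mathcal M(a,b)$ be the set of laws of pairs $(T,C)$ as above with $\beta_T(k)\le a_k$ and $\beta_C(k)\le b_k$ for all $k\ge1$. Define
$$\gamma_k=a_kb_k,\qquad \Gamma(q)=\sum_{k=0}^{q-1}\gamma_k,\qquad q_n=\min\{q\ge1:\ n\Gamma(q)\le q^2\}.$$
Then $\sqrt n\le q_n\le n$ and $q_n=o(n)$.

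**Assumption 1.** The law of $(T,C)$ belongs to $\mathcal M(a,b)$ for rates satisfying $\sum_k a_kb_k<\infty$.

Under this assumption $q_n\asymp\sqrt n$. Weak convergence is taken in the supremum norm, in the sense of [17], and all limits are tight. We say that it holds *asymptotically independently of $T$* if it holds jointly with every weakly convergent sequence of processes that are functions of $T$, the two limits being independent.

The main step concerns the signed measure $\Delta_n=P_n-F_n\otimes G_n$. Let $\mathcal A$ be a pointwise measurable Vapnik–Chervonenkis (VC) class of Borel subsets of $\mathbf R^2$, and write $\|\nu\|_{\mathcal A}=\sup_{A\in\mathcal A}|\nu(A)|$.

**Lemma 1.** *(i) For all rates $a,b$ and every law in $\mathcal M(a,b)$, we have $E\|\Delta_n\|_{\mathcal A}\le Kq_n/n$, where $K$ depends only on the VC index of $\mathcal A$.*

*(ii) Under Assumption 1, $\sqrt n\,\Delta_n$ converges weakly in $\ell^\infty(\mathcal A)$, asymptotically independently of $T$. The limit is a centred Gaussian process whose paths are uniformly continuous for the semimetric $(F\otimes G)(A\triangle A')$.*

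Put $M_i(u)=1_{\{T_i\le u\}}-\Lambda(u\wedge T_i)$ and
$$\zeta_i(t)=\int_0^t\frac{1_{\{C_i\ge u\}}-(1-G(u))}{1-H(u)}\,dM_i(u).$$

**Theorem 1.** *Under Assumption 1,*
$$\sqrt n\,\big(\Lambda_n-\Lambda_n^\circ,\ S_n-S_n^\circ\big)\xrightarrow{\ \mathcal L\ }(Z,\,-SZ)$$
*on $\mathbf D[0,\tau]^2$, asymptotically independently of $T$. Here $Z$ is a continuous centred Gaussian process with covariance given by the absolutely convergent series*
$$EZ(s)Z(t)=\sum_{k\in\mathbf Z}E\,\zeta_0(s)\zeta_k(t).$$

Limit theorems for uncensored data therefore carry over at once.

**Corollary 1.** *Let Assumption 1 hold, and suppose that $d_n^{-1}(S_n^\circ-S)\xrightarrow{\mathcal L}W$ on $\mathbf D[0,\tau]$.*

*(i) If $d_n=n^{-1/2}$, then $\sqrt n(S_n-S)\xrightarrow{\mathcal L}W-SZ$, with $W$ and $Z$ independent.*

*(ii) If $\sqrt n\,d_n\to\infty$, then $d_n^{-1}(S_n-S)\xrightarrow{\mathcal L}W$.*

*The same holds for the cumulative hazards, with $Z$ in place of $-SZ$.*

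**Note 1.** The limit $W$ need not be Gaussian, and no limit theorem for $G_n$ or $H_n$ is assumed. For example, both mixing coefficients may be of order $k^{-0.51}$.

## 3. Lower bounds for different dependence structures

In this section $t\le\tau$ denotes a time that is affected by censoring, in the sense that
$$P(C_1<T_1\le t)=\int_0^tG\,dF>0. \tag{1}$$
At all other times $S_n(t)=S_n^\circ(t)$ almost surely on the event $H_n(\tau)<1$.

**Theorem 2.** *Let $a,b$ be any rates with $\sum_k a_kb_k=\infty$. There is a law in $\mathcal M(a,b)$ with the following properties.*

*(i) Both $\sqrt n(F_n-F)$ and $\sqrt n(G_n-G)$ converge weakly to continuous centred Gaussian processes, whose variances do not exceed those for i.i.d. data.*

*(ii) For every $t\le\tau$ satisfying (1),*
$$\sqrt n\,|\Lambda_n(t)-\Lambda(t)|\to\infty\quad\text{and}\quad\sqrt n\,|S_n(t)-S(t)|\to\infty\qquad\text{in probability.}$$

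Thus, when (1) holds at $\tau$, a root-$n$ functional limit theorem passes from the complete-data estimator to the Kaplan–Meier estimator throughout $\mathcal M(a,b)$ **if and only if** $\sum a_kb_k<\infty$. Only monotonicity is required of the rates.

The next result gives the size of the loss.

**Theorem 3.** *Let $a,b$ be rates. In (ii) and (iii), let $t\le\tau$ satisfy (1).*

*(i) Uniformly over $\mathcal M(a,b)$,*
$$\sup_{[0,\tau]}|\Lambda_n-\Lambda_n^\circ|+\sup_{[0,\tau]}|S_n-S_n^\circ|=O_P(q_n/n).$$

*(ii) If $\sum a_kb_k=\infty$, there are $c>0$ and, for each large $n$, a law in $\mathcal M(a,b)$ under which*
$$P\big(|S_n(t)-S_n^\circ(t)|\ge c\,q_n/n\big)\ge c .$$
*Along these laws $\sup|S_n^\circ-S|=O_P(n^{-1/2})$.*

*(iii) If $\Gamma(q)=O(q\gamma_q)$, there are $c>0$ and, for each large $n$, a law in $\mathcal M(a,b)$ under which every function $\hat S$ of the censored sample satisfies*
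$$P\big(|\hat S-S_n^\circ(t)|\ge c\,q_n/n\big)\ge c .$$

**Note 2.** Let $a_k=(1+k)^{-\alpha}$ and $b_k=(1+k)^{-\alpha'}$ with $\alpha,\alpha'>0$, and put $d=\alpha+\alpha'$. Then
$$q_n/n\asymp\begin{cases}n^{-1/2},&d>1,\\ (\log n/n)^{1/2},&d=1,\\ n^{-d/(1+d)},&d<1.\end{cases}$$
Part (iii) applies when $d<1$. In that range the Kaplan–Meier estimator is minimax rate optimal for recovering the complete-data estimator, even among procedures that know the law of $(T,C)$.

## 4. Comments

The results are for a fixed interval $[0,\tau]$, and they use the independence of the two whole sequences. Our tightness proof relies on coupling, and we do not know whether Theorem 1 holds with strong mixing coefficients in place of β-mixing coefficients. The lower bounds do hold for them, since they are smaller. Subordinated Gaussian sequences that are not β-mixing are not covered.

Theorem 3(iii) concerns the recovery of $S_n^\circ$. It does not exclude that, in the examples of Theorem 2, some other procedure estimates $S$ better than the Kaplan–Meier estimator does.

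## Appendix A. Proofs

The letters $K$ and $c$ denote positive constants that may change from line to line. In the lemmas $K$ depends only on the VC index, and $\|\cdot\|=\|\cdot\|_{\mathcal A}$. The *mass* of a signed measure is its total variation. We use symmetrisation, the contraction principle and the following standard facts, cf. [17, Chapters 2.2, 2.3, 2.6 and A.3].

**(a)** If $Q$ is a measure of mass $M$, a VC class has an $\epsilon$-net for the semimetric $Q(A\triangle A')$ whose cardinality has logarithm at most $K\log(2+M/\epsilon)$.

**(b)** Consider $m$ sums, each of independent centred terms bounded by $B$, and each of variance at most $v$. By Bernstein's inequality, their largest absolute value has expectation at most $K(\sqrt{v\log 2m}+B\log 2m)$. For Rademacher sums the second term can be dropped.

**(c)** If $\mu_1,\dots,\mu_N$ are independent centred random signed measures of mass at most one, then $E\|\sum\mu_j\|\le K\sqrt N$. This follows from symmetrisation, (a) and Dudley's entropy bound, because $\sum(\mu_j(A)-\mu_j(A'))^2\le\sum|\mu_j|(A\triangle A')$.

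We also use Berbee's coupling [3], in the form used in [10].

**(d)** Take blocks of a stationary sequence that are separated by gaps of length at least $q$. Using the sequence and auxiliary independent variables, one can construct independent blocks with the same individual laws, each differing from its original with probability at most $\beta(q)$.

We first prove two auxiliary lemmas. The first combines chaining with truncation, in the spirit of Ossiander [15], with a self-bounding argument as in Giné and Guillou [11].

**Lemma 2.** *Let $\mu_1,\dots,\mu_N$ be as in (c). Suppose that a measure $Q$ of mass $M$ satisfies $\sum_jE\mu_j(h)^2\le Q(|h|)$ for all measurable $h$ with $|h|\le1$. Put*
$$\sigma^2=\sup_{A\in\mathcal A}Q(A),\qquad \kappa=\sum_jE\|\mu_j\|^{12},\qquad \Phi_k=1+k+M+\kappa .$$
*Then for every integer $l\ge0$,*
$$E\Big\|\sum_j\mu_j\Big\|\le K\big(2^{12l}\kappa+\sigma\Phi_l^{1/2}+2^{-l}\Phi_l\big).$$

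**Proof.** (Lemma 2) We may assume that $\mathcal A$ is finite, and it suffices to bound $E\|\sum\epsilon_j\mu_j\|$ for independent random signs $\epsilon_j$. By (a) there are maps $\pi_k:\mathcal A\to\mathcal A$, with at most $e^{K\Phi_k}$ values, such that $Q(A\triangle\pi_kA)\le4^{-k}$. Put $w_j=\|\mu_j\|$ and $I_k=\{j:2^{-k-1}<w_j\le2^{-k}\}$. Then
$$\begin{aligned}\sum_j\epsilon_j\mu_j(A)={}&\sum_{w_j>2^{-l}}\epsilon_j\mu_j(A)+\sum_{w_j\le2^{-l}}\epsilon_j\mu_j(\pi_lA)\\&+\sum_{k>l}\sum_{w_j\le2^{-k}}\epsilon_j\big(\mu_j(\pi_kA)-\mu_j(\pi_{k-1}A)\big)\\&+\sum_{k\ge l}\sum_{j\in I_k}\epsilon_j\big(\mu_j(A)-\mu_j(\pi_kA)\big).\end{aligned}$$
The expected supremum of the first term is at most $2^{12l}\kappa$, by Markov's inequality. By (b), that of the second is at most $K(\sigma\Phi_l^{1/2}+2^{-l}\Phi_l)$, and that of the third is at most $K\sum_{k>l}2^{-k}\Phi_k$.

For the last term fix $k$, and put
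$$\xi_j(A)=1_{\{j\in I_k\}}\big(\mu_j(A)-\mu_j(\pi_kA)\big),\qquad R_k=E\max_A\Big|\sum_j\epsilon_j\xi_j(A)\Big|,\qquad v=\max_A\sum_j\xi_j(A)^2 .$$
Condition on the $\mu_j$. In each fibre of $\pi_k$ choose a $2^{-k}$-net for the measure $\sum_{j\in I_k}|\mu_j|$. This approximates every vector $(\xi_j(A))_j$ within $2^{-k}$ in $\ell^1$, using a set of such vectors with log-cardinality at most $K(\Phi_k+\log(1+|I_k|))$. Since $E|I_k|\le2^{12(k+1)}\kappa$, this last quantity has expectation at most $K\Phi_k$. By (b) and the Cauchy–Schwarz inequality,
$$R_k\le2^{-k}+K(\Phi_k\,Ev)^{1/2}.$$
As $|\xi_j(A)|\le2^{1-k}$ and $\sum_jE\xi_j(A)^2\le4^{-k}$, symmetrisation and contraction give $Ev\le4^{-k}+K2^{-k}R_k$. The two inequalities imply $R_k\le K2^{-k}\Phi_k$. Finally, $\sum_{k\ge l}2^{-k}\Phi_k\le K2^{-l}\Phi_l$. ∎

For $x,y\in\mathbf R^q$ define the signed measure
$$\mu(x,y)=\frac1{4q}\sum_{i=1}^q(\delta_{x_i}-F)\otimes(\delta_{y_i}-G),$$
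which has mass at most one. Write $T^q=(T_1,\dots,T_q)$ and $C^q=(C_1,\dots,C_q)$. Both $\mu(x,C^q)$ and $\mu(T^q,y)$ are centred, for every fixed $x$ and $y$. Put
$$\kappa_q=E\|\mu(T^q,C^q)\|^{12}+a_q\sup_xE\|\mu(x,C^q)\|^{12}+b_q\sup_yE\|\mu(T^q,y)\|^{12}.$$

**Lemma 3.** *For every law in $\mathcal M(a,b)$ we have $q\kappa_q\le K\Gamma(q)$. Under Assumption 1, $q\kappa_q\to0$.*

**Proof.** (Lemma 3) *Step 1: first moments.* Let
$$\theta_C(r)=\sup_xE\|\mu(x,C^r)\|,\qquad\theta_T(r)=\sup_yE\|\mu(T^r,y)\|,\qquad\theta=\theta_T\wedge\theta_C .$$
Cut $\{1,\dots,r\}$ into blocks of length $s\le r$, the last possibly shorter. Applying (d) and (c) separately to the odd and the even blocks gives
$$\theta_C(r)\le K\big(b_s+\sqrt{s/r}\big).$$
In particular $\theta_C(r)\to0$. Let $s_C\le r$ be the least $s\ge1$ with $b_s\le\sqrt{s/r}$. Then $\theta_C(r)\le K\sqrt{s_C/r}$ and $b_{s_C-1}\ge\sqrt{s_C/(2r)}$. Define $s_T$ in the same way, and put $s=s_T\wedge s_C$. By monotonicity of the rates,
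$$\Gamma(r)\ge s_C\,a_r\,b_{s_C-1},\qquad \Gamma(r)\ge s\,a_{s-1}b_{s-1}\ge s^2/(2r).$$
Together with the symmetric bound, this yields
$$a_r\theta_C(r)^3+b_r\theta_T(r)^3+\theta(r)^4\le K\Gamma(r)/r .$$
Therefore
$$e(r):=r\big(\gamma_r+a_r\theta_C(r)^5+b_r\theta_T(r)^5+\theta(r)^5\big)\le K\Gamma(r).$$
Under Assumption 1 we also have $e(r)\to0$, since $r\gamma_r\to0$ and $\theta_T(r),\theta_C(r)\to0$.

*Step 2: tails.* Let $20/q\le\eta\le1$ and $r=\lfloor\eta q/20\rfloor$, so that $r\ge\eta q/40$. Cut $\{1,\dots,q\}$ into at most $40/\eta$ blocks of length $r$ and a shorter remainder. Call a block *large* if its own measure $\mu$ has norm greater than $\eta/2$. If at most eight blocks are large, then $\|\mu(T^q,C^q)\|\le\eta/2+9r/q<\eta$. Hence $\|\mu(T^q,C^q)\|>\eta$ implies that five pairwise non-adjacent blocks are large.

Fix five non-adjacent blocks. The joint law of the lifetimes in them is dominated by the product of the five block laws plus a positive measure of mass at most $4a_r$. The same holds for the censoring times, with $4b_r$. Multiply the two dominating measures and apply Markov's inequality. The probability that all five blocks are large is then at most
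$$(2/\eta)^5\big(\theta(r)^5+4a_r\theta_C(r)^5+4b_r\theta_T(r)^5\big)+16\gamma_r .$$
A union bound over the choice of blocks gives
$$P\big(\|\mu(T^q,C^q)\|>\eta\big)\le K\eta^{-10}e(r)/r\le K\eta^{-11}e(r)/q .$$

For fixed $x$ the same argument gives $P(\|\mu(x,C^q)\|>\eta)\le K\eta^{-10}(\theta_C(r)^5+b_r)$. After multiplication by $a_q\le a_r$, this is again at most $K\eta^{-11}e(r)/q$. The case of fixed $y$ is symmetric. Integrating against $12\eta^{11}d\eta$, we obtain for $q\ge20$
$$q\kappa_q\le Kq^{-11}+K\int_{20/q}^1e(\lfloor\eta q/20\rfloor)\,d\eta .$$
Both claims follow, the second by dominated convergence. The case $q<20$ is trivial. ∎

**Proof.** (Lemma 1) Put
$$D_i=(\delta_{T_i}-F)\otimes(\delta_{C_i}-G),\qquad U_n=\sum_{i=1}^nD_i,\qquad V_n=n(F_n-F)\otimes(G_n-G).$$
Then $n\Delta_n=U_n-V_n$.

*Step 1: variances.* We use a product version of Viennet's inequality [18]. Let $m_k=\mathcal L(T_0,T_k)-F\otimes F$, and let $\lambda_k$ be the first marginal of $|m_k|$. Then $\lambda_k\le2F$, and $\lambda_k$ has mass at most $2a_k$. Define $m_k'$ and $\lambda_k'$ similarly from $C$. By independence,
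$$ED_0(h)D_k(h')=\iint h(x,y)h'(x',y')\,m_k(dx,dx')\,m'_k(dy,dy'). \tag{2}$$
Hence, for $|h|\le1$,
$$E\,\mu(T^q,C^q)(h)^2\le\frac{Q_q(|h|)}{16q},\qquad Q_q=2\sum_{k=0}^{q-1}\lambda_k\otimes\lambda'_k . \tag{3}$$
The mass of $Q_q$ is at most $8\Gamma(q)$. Under Assumption 1, $Q_\infty$ is finite and absolutely continuous with respect to $F\otimes G$.

In the same way, for fixed $x$,
$$E\,\mu(x,C^q)(h)^2\le\frac1{4q^2}\sum_{i=1}^q\sum_{k=0}^{q-1}\big((\delta_{x_i}+F)\otimes\lambda_k'\big)(|h|). \tag{4}$$
The measure on the right has mass at most $q^{-1}\sum_{k<q}b_k$.

*Step 2: coupling the two sequences separately.* Let $q=q_n$. Cut $\{1,\dots,n\}$ into blocks of length $q$ and a remainder of length $r<q$. The remainder contributes at most $4r\theta_C(r)$ to $E\|U_n\|$. This is at most $4q$, and is $o(q)$.

We treat the odd blocks; the even ones are handled identically. Their number $N$ satisfies $N\le n/q\le q/\Gamma(q)$. Denote them by $\mathbf T_j,\mathbf C_j$. Construct $\mathbf T_j^*,\mathbf C_j^*$ by (d), so that $(T,\mathbf T^*)$ is independent of $(C,\mathbf C^*)$. Put $\mathcal B=\{j:\mathbf T_j\ne\mathbf T_j^*\}$ and $\mathcal B'=\{j:\mathbf C_j\ne\mathbf C_j^*\}$. Then
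$$\begin{aligned}\sum_j\mu(\mathbf T_j,\mathbf C_j)={}&\sum_j\mu(\mathbf T^*_j,\mathbf C^*_j)+\sum_{j\in\mathcal B}\big[\mu(\mathbf T_j,\mathbf C_j^*)-\mu(\mathbf T_j^*,\mathbf C_j^*)\big]\\&+\sum_{j\in\mathcal B'}\big[\mu(\mathbf T^*_j,\mathbf C_j)-\mu(\mathbf T_j^*,\mathbf C_j^*)\big]+\sum_{j\in\mathcal B\cap\mathcal B'}\rho_j,\end{aligned}\tag{5}$$
where
$$\rho_j=\mu(\mathbf T_j,\mathbf C_j)-\mu(\mathbf T_j,\mathbf C_j^*)-\mu(\mathbf T_j^*,\mathbf C_j)+\mu(\mathbf T_j^*,\mathbf C_j^*).$$
The point is that $\rho_j$ vanishes unless *both* couplings fail. So the last sum in (5) has expected mass at most $4N\gamma_q\le4q\gamma_q/\Gamma(q)$. This is at most 4, and tends to zero under Assumption 1.

For the first sum, (3) allows us to apply Lemma 2 with
$$Q=\frac{N}{16q}Q_q\le Q_q,\qquad M\le\tfrac12,\qquad \kappa\le\frac{q\kappa_q}{\Gamma(q)} .$$

For each of the two parts of the sum over $\mathcal B$, condition on $(T,\mathbf T^*)$. The terms are then independent and centred, so by (4) Lemma 2 applies with random $\kappa$, $M$ and $\sigma^2\le M$. Since $E|\mathcal B|\le Na_q$,
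$$E\kappa\le\frac{q\kappa_q}{\Gamma(q)},\qquad EM\le\frac{a_q\sum_{k<q}b_k}{\Gamma(q)}\le1,\qquad E\,\sigma\Phi_l^{1/2}\le(EM\cdot E\Phi_l)^{1/2}.$$
Under Assumption 1, $EM\to0$ by dominated convergence, because $a_qb_k\le\gamma_k$ for $k<q$ and $a_q\to0$. The sum over $\mathcal B'$ is symmetric.

Taking $l=0$ and using Lemma 3, we obtain for all rates
$$E\|U_n\|_{\mathcal A}\le Kq_n. \tag{6}$$

Now let Assumption 1 hold. The sets $A\setminus A'$, with $A,A'\in\mathcal A$, form a VC class. Let $\mathcal A_\delta$ consist of those of $F\otimes G$-measure less than $\delta$, and apply the same bounds to $\mathcal A_\delta$. By Lemma 3, each $\kappa$ above tends to zero in mean as $n\to\infty$. For the first sum in (5), $\sigma^2\le\sup_{A\in\mathcal A_\delta}Q_\infty(A)$, which tends to zero with $\delta$. Letting $n\to\infty$, then $\delta\to0$, then $l\to\infty$, we get
$$\lim_{\delta\to0}\limsup_{n\to\infty}n^{-1/2}E\|U_n\|_{\mathcal A_\delta}=0. \tag{7}$$

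*Step 3: the term $V_n$.* Write $V_n=n^{-1}\sum_{i,j}(\delta_{T_i}-F)\otimes(\delta_{C_j}-G)$. By independence and stationarity, the sum along the diagonal $j-i=d$ has the law of $U_{n-|d|}$. Thus $E\|V_n\|\le2\max_{m\le n}E\|U_m\|$ for each of the classes above. As $q_n$ is nondecreasing, (6) and (7) hold for $V_n$ too. This proves (i).

As in (2), $EV_n(A)^2\le16\sum_{k<n}a_k\sum_{k<n}b_k$. For fixed $m$, Chebyshev's sum inequality and $a_k,b_k\to0$ give
$$\sum_{k<n}a_k\sum_{k<n}b_k\le n\sum_{k\ge m}\gamma_k+o(n).$$
So under Assumption 1, $EV_n(A)^2=o(n)$. With (7) for $V_n$, and the total boundedness given by (a), it follows that $\|V_n\|_{\mathcal A}=o_P(\sqrt n)$.

*Step 4: finite-dimensional distributions.* We use the following theorem of Dedecker and Rio [9]. Let $(W_k)$ be stationary, ergodic, centred, square integrable and adapted to a stationary filtration $(\mathcal F_k)$. If $\sum_{k\ge1}W_0E(W_k\mid\mathcal F_0)$ converges in $L^1$, then $n^{-1/2}\sum_{k=1}^nW_k$ is asymptotically centred normal with variance $\sum_{k\in\mathbf Z}EW_0W_k$.

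To obtain independence from $T$ we use Hoeffding's device of two copies [13]. Let $C'$ be a copy of $C$ independent of $(T,C)$, and define $D_k',U_n'$ from $(T,C')$. The triple $(T,C,C')$ is β-mixing, hence ergodic. For its natural filtration,
$$E(D_k\mid\mathcal F_0)=\big(\mathcal L(T_k\mid T_i,\,i\le0)-F\big)\otimes\big(\mathcal L(C_k\mid C_i,\,i\le0)-G\big).$$
The two factors are independent, so the expected mass is at most $4\gamma_k$. For bounded $h$ the theorem therefore applies both to $D_k(h)$ and to $D_k(h)-D'_k(h)$.

The first limit variance is $v=\sum_kED_0(h)D_k(h)$. The second is $2v$, because $D$ and $D'$ are independent and centred given $T$. Hence $\chi_n=E[\exp(\mathrm i\,U_n(h)/\sqrt n)\mid T]$ satisfies
$$E\chi_n\to e^{-v/2},\qquad E|\chi_n|^2=E\exp\big(\mathrm i\,(U_n-U_n')(h)/\sqrt n\big)\to e^{-v}.$$
So $\chi_n\to e^{-v/2}$ in $L^2$. Taking for $h$ linear combinations of indicators gives finite-dimensional convergence, asymptotically independently of $T$. Together with (7) and Step 3, this proves (ii). ∎

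**Proof.** (Theorem 1) From now on $\mathcal A$ is the VC class consisting of the sets
$$A_u=\{(x,y):x\le u,\ x\le y\},\qquad B_u=\{(x,y):x\ge u,\ y\ge u\},\qquad 0\le u\le\tau .$$
Then $H_n^1(u)=P_n(A_u)$ and $Y_n(u):=1-H_n(u-)=P_n(B_u)$. We work on the event $1-H_n(\tau)\ge(1-H(\tau))/2$. Its probability tends to one uniformly over $\mathcal M(a,b)$, since $\operatorname{Var}H_n(\tau)\le Kn^{-1}\sum_{k<n}(a_k+b_k)$.

Let $(\tilde F,\tilde G)$ be either $(F_n,G_n)$ or $(F,G)$. Let $\tilde\Lambda$ and $\tilde S$ be the cumulative hazard and survival function of $\tilde F$, and put $\nu=P_n-\tilde F\otimes\tilde G$. We have $dH_n^1(u)=d\nu(A_u)+(Y_n(u)-\nu(B_u))\,d\tilde\Lambda(u)$, and so
$$\Lambda_n(t)-\tilde\Lambda(t)=\int_0^t\frac{d\nu(A_u)}{Y_n(u)}-\int_0^t\frac{\nu(B_u)}{Y_n(u)}\,d\tilde\Lambda(u). \tag{8}$$
The Duhamel equation, cf. [12], reads
$$S_n(t)-\tilde S(t)=-\tilde S(t)\int_0^t\frac{S_n(u-)}{\tilde S(u)}\,d(\Lambda_n-\tilde\Lambda)(u). \tag{9}$$
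On our event the functions $1/Y_n$, $\tilde\Lambda$, $S_n$ and $1/\tilde S$ are monotone and bounded by a constant. Partial integration therefore gives
$$\sup_{[0,\tau]}|\Lambda_n-\tilde\Lambda|+\sup_{[0,\tau]}|S_n-\tilde S|\le K\|\nu\|_{\mathcal A}. \tag{10}$$

We need one more elementary fact.

**(e)** Suppose that the processes $x_n$ have finite variation and converge weakly to a continuous limit. Suppose that $g_n\to0$ uniformly in probability, with total variations $O_P(1)$. Then $\int_0^tx_n\,dg_n$ and $\int_0^tg_n\,dx_n$ tend to zero in probability, uniformly in $t\le\tau$.

Indeed, this is clear if $x_n$ is replaced by its step function approximation on a fixed grid. By partial integration, the error of the replacement is at most $O_P(1)$ times the largest oscillation of $x_n$ over a grid interval.

Take $(\tilde F,\tilde G)=(F_n,G_n)$, so that $\nu=\Delta_n$. By the Glivenko–Cantelli theorem for ergodic sequences, $Y_n\to1-H$, $S_n^\circ\to S$ and $\Lambda_n^\circ\to\Lambda$ uniformly on $[0,\tau]$. Lemma 1, (8) and (e) give, uniformly in $t$,
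$$\sqrt n\,(\Lambda_n-\Lambda_n^\circ)(t)=\sqrt n\,\Psi_t(\Delta_n)+o_P(1),$$
where
$$\Psi_t(\nu)=\int_0^t\frac{d\nu(A_u)}{1-H(u)}-\int_0^t\frac{\nu(B_u)}{1-H(u)}\,d\Lambda(u).$$
With the first integral defined by partial integration, $\Psi$ is a continuous linear map. So Lemma 1 yields convergence to a continuous centred Gaussian process $Z$, asymptotically independently of $T$.

Since $EM_i(u)=0$, we have $\Psi_t(D_i)=\zeta_i(t)$. As $\Psi_t(\nu)=\nu(h_t)$ for a bounded function $h_t$, Step 4 above identifies the covariance, and (2) gives absolute convergence. Finally, $S_n(u-)/S_n^\circ(u)\to1$ uniformly in probability by (10). Hence (9) and (e) give
$$\sqrt n(S_n-S_n^\circ)=-S\sqrt n(\Lambda_n-\Lambda_n^\circ)+o_P(1).\qquad∎$$

**Proof.** (Theorem 2) Long random runs are a classical source of slowly mixing counterexamples, cf. Davydov [7]. We let the data alternate within each run.

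*Step 1: runs.* Let $(L_j)_{j\in\mathbf Z}$ be i.i.d. positive integers. Put $u_j=P(L_0>j)$ and $\bar u_k=\sum_{j\ge k}u_j$, and assume that $\bar u_1\le1/4$. Define
$$J(i)=\min\{j\le i:\ j+L_j>i\}.$$
Almost surely $J$ is well defined and nondecreasing, and its level sets are finite intervals. If $J(0)=-j$ and $L_{-j}>k+j$, then $J(k)=-j$. Hence for $k\ge1$,
$$p_k:=P(J(0)=J(k))\ge\sum_{j\ge0}u_{k+j}\prod_{j'>j}(1-u_{j'})\ge\tfrac34\bar u_k. \tag{11}$$

Attach i.i.d. marks to the sites $j$, independently of the $L_j$. Consider a sequence whose $i$th term is a fixed function of $i-J(i)$ and of the marks at $i$ and $J(i)$. It is stationary, and
$$\beta(k)\le2\bar u_k,\qquad k\ge1. \tag{12}$$
To see this, recompute the terms with $i\ge k$, restricting the minimum in $J(i)$ to $j\ge1$. The result is independent of the terms with $i\le0$. It agrees with the original unless $j+L_j>k$ for some $j\le0$, and that event has probability at most $\bar u_k$.

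Given the rate $a$, choose
$$u_j=\frac14\sum_{m\ge j}\frac{a_m-a_{m+1}}m,\qquad j\ge1 .$$
Then $\bar u_k=\frac14\sum_{m\ge k}(a_m-a_{m+1})(m-k+1)/m$, so $a_{2k}/8\le\bar u_k\le a_k/4$. Thus $\beta(k)\le a_k$ and
$$p_k\ge a_{2k}/11,\qquad k\ge0. \tag{13}$$

*Step 2: the two sequences.* Let the mark at $j$ consist of a symmetric sign $\epsilon_j$ and two draws from $F$, all independent. Put
$$X_i=(-1)^{i-J(i)}\epsilon_{J(i)} .$$
Let $T_i$ be the smaller of the two draws at $i$ if $X_i=1$, and the larger if $X_i=-1$. Given $X$, the $T_i$ are independent with laws $(1+X_i(1-2F))\,dF$, so their marginal is $F$. Construct $L'$, $J'$, $p_k'$, $X'$ and $C$ independently from $b$ and $G$. The law of $(T,C)$ belongs to $\mathcal M(a,b)$.

Given $J$, the sum $\sum_{i=1}^nX_i$ consists of one independent sign for each level set of $J$ that meets $\{1,\dots,n\}$ in an odd number of points. By the ergodic theorem the number of these is $v_0n+o(n)$, with $v_0\le1$. So the mean $\bar X_n$ satisfies $E\bar X_n^2\le1/n$, and $\sqrt n\,\bar X_n\xrightarrow{\mathcal L}N(0,v_0)$.

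We have $E(F_n\mid X)=F+\bar X_nFS$. Given $X$, the lifetimes form two independent i.i.d. samples of asymptotically equal size. Applying Donsker's theorem conditionally, $\sqrt n(F_n-F)$ converges to a continuous centred Gaussian process with covariance
$$F(s\wedge t)-F(s)F(t)-(1-v_0)F(s)S(s)F(t)S(t).$$
The same argument applies to $G_n$. This proves (i).

*Step 3: the error of the estimators.* Put $z_n=n^{-1}\sum_{i=1}^nX_iX_i'$, which tends to zero by ergodicity. Let $\nu_0$ have density $(1-2F(x))(1-2G(y))$ with respect to $F\otimes G$. Apply (c) conditionally on $(X,X')$, and use that $\bar X_n$ and $\bar X_n'$ have second moments at most $1/n$. This gives
$$E\|P_n-F\otimes G-z_n\nu_0\|_{\mathcal A}\le Kn^{-1/2}.$$
We have $d\nu_0(A_u)=-(1-2F)G(1-G)\,dF$ and $\nu_0(B_u)=FSG(1-G)$, with all functions evaluated at $u$. It follows that $\Psi_t(\nu_0)=-\int_0^tG\,dF$. Now (8)–(10), with $(\tilde F,\tilde G)=(F,G)$, and (e) yield, uniformly in $t\le\tau$,
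$$\begin{aligned}\Lambda_n(t)-\Lambda(t)&=-z_n\Big(\int_0^tG\,dF+o_P(1)\Big)+O_P(n^{-1/2}),\\ S_n(t)-S(t)&=z_n\Big(S(t)\int_0^tG\,dF+o_P(1)\Big)+O_P(n^{-1/2}).\end{aligned}\tag{14}$$
The derivation remains valid when the laws of $L_0$ and $L_0'$ vary with $n$, provided that $z_n\to0$ in probability.

*Step 4: resonance.* A *joint run* is a maximal interval on which $(J,J')$ is constant. On a joint run the two alternations cancel, so $X_iX_i'$ is constant. Each new joint run involves at least one sign that has not been used before. Thus, given $(J,J')$,
$$nz_n=\sum_e\ell_e\,\epsilon''_e, \tag{15}$$
where the $\ell_e$ are the lengths of the joint runs intersected with $\{1,\dots,n\}$, and the $\epsilon_e''$ are i.i.d. symmetric signs.

Let $\ell$ be the length of the joint run containing 0. It is finite, but by (13)
$$E\ell=\sum_{k\in\mathbf Z}p_{|k|}p'_{|k|}\ge c\sum_{k\ge0}\gamma_{2k}=\infty .$$
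By the ergodic theorem, $n^{-1}\sum_e\ell_e^21_{\{\ell_e\le m\}}\to v_m:=E\ell1_{\{\ell\le m\}}$ almost surely, and $v_m\to\infty$ as $m\to\infty$. In (15), condition also on the signs with $\ell_e>m$, and apply the Berry–Esseen theorem to the remaining terms. For every $x>0$ and large $m$ we get
$$\limsup_nP\big(\sqrt n\,|z_n|\le x\big)\le Kx/\sqrt{v_m}.$$
Hence $\sqrt n|z_n|\to\infty$ in probability, and (ii) follows from (14). ∎

**Proof.** (Theorem 3) Part (i) follows from (10) and Lemma 1(i), neither of which uses Assumption 1.

For the other parts put $q=q_n$, with $n$ large. By the minimality of $q$,
$$n\Gamma(q)\ge n\Gamma(q-1)>(q-1)^2\ge q^2/4. \tag{16}$$

*(ii)* Use the construction of Theorem 2 with the rates $a_k1_{\{k\le q\}}$ and $b_k1_{\{k\le q\}}$. The law belongs to $\mathcal M(a,b)$, and $L_j,L_j'\le q+1$. By (c), applied conditionally on $X$, and $E\bar X_n^2\le1/n$, we have $E\sup|F_n-F|\le Kn^{-1/2}$.

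Put $\Sigma_n=\sum_e\ell_e^2=\sum_{i=1}^n\ell(i)$, where $\ell(i)$ is the length $\ell_e$ of the run containing $i$. By (13) and (16),
$$E\Sigma_n\ge\sum_{0\le k\le q/2}(n-k)p_kp_k'\ge c\,n\Gamma(q)\ge c\,q^2 .$$
Each $\ell(i)$ is at most $2q$, and depends only on the $L_j,L_j'$ with $|j-i|\le2q$. Hence
$$\operatorname{Var}\Sigma_n\le Kq^2E\Sigma_n\le K(E\Sigma_n)^2 .$$
By (15), $E(nz_n)^2=E\Sigma_n$ and $E(nz_n)^4\le3E\Sigma_n^2\le K(E\Sigma_n)^2$. The Paley–Zygmund inequality gives $P(|z_n|\ge cq/n)\ge c$.

Moreover $Ez_n^2\le2q/n\to0$, so (14) applies. Since $q^2/n\ge\Gamma(q)\to\infty$, the terms of order $n^{-1/2}$ are negligible. This proves (ii).

*(iii)* By (1) and continuity, there is $s<t$ with $G(s)>0$ and $F(s)<F(t)$. Put $m=\lfloor q/2\rfloor$. Let $L_j=m$ with probability $a_q/(4q)$, and $L_j=1$ otherwise. Let $L_j'=q$ with probability $b_q/(4q)$, and $L'_j=1$ otherwise. Take i.i.d. marks $\xi_j\sim F$ and $\xi_j'\sim G$, with all these variables independent, and set
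$$T_i=\xi_{J(i)},\qquad C_i=\xi'_{J'(i)} .$$
We have $\bar u_k\le a_q/4$ for $1\le k<q$ and $\bar u_k=0$ for $k\ge q$, and similarly for $L'$. By (12) the law belongs to $\mathcal M(a,b)$.

Call $j\in\{1,\dots,n-m+1\}$ *hidden* if
$$L_j=m,\qquad J(j)=j,\qquad J'(j)=J'(j+m-1),\qquad C_j\le s<\xi_j .$$
In that case $\xi_j$ is the lifetime of exactly $m$ individuals, all of them in the sample and all censored by time $s$. By (11), $p'_{m-1}\ge cb_q$, so each $j$ is hidden with probability at least $c\gamma_q/q$. By the hypothesis and (16), the number $N$ of hidden sites satisfies
$$EN\ge c\,n\gamma_q/q\ge c\,n\Gamma(q)/q^2\ge c .$$
Sites more than $2q$ apart are hidden independently, and two hidden sites are at least $m$ apart. Therefore $EN^2\le(EN)^2+K\,EN$, and $P(N\ge1)\ge(EN)^2/EN^2\ge c$.

Condition on $L$, $L'$, $\xi'$ and all the indicators $1_{\{\xi_j>s\}}$. These determine the hidden sites. On the event $N\ge1$, let $j^*$ be the first hidden site, and condition also on the $\xi_j$ with $j\ne j^*$. The censored sample is now determined, while $\xi_{j^*}$ has the law $F$ conditioned on $(s,\infty)$.

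Under this conditioning, $S_n^\circ(t)$ equals a constant plus $(m/n)1_{\{\xi_{j^*}>t\}}$. It takes two values at distance $m/n$, each with probability at least $\min\{F(t)-F(s),\,S(t)\}>0$. Any function of the censored sample is at distance at least $m/(2n)$ from one of them. This proves (iii). ∎
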